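# The Critical Temperature for Learning Single-Index Models with Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how cold Langevin training must be to learn a Gaussian single-index model in polynomial time, when the architecture and the bounded loss are arbitrary and data are plentiful. In dimension $d$, for a smooth noisy link with generative exponent $k$, the critical inverse temperature is $d^{\max\{1,(k+2)/6\}}$. Below it, no model learns before time $e^{\Omega(\sqrt d)}$, whatever its number of parameters, even with gradients as large as $e^{c\sqrt d}$. Above it by any power of $d$, an explicit model learns in polynomial time. The lower bound concerns the actual Gaussian noise of the algorithm and uses no adversarial oracle. It rests on an inequality for the information carried by the current iterate, which requires neither convexity nor mixing.

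## 1 Introduction

Single-index models are a basic test of feature learning: the label depends on a Gaussian input $x\in\mathbb R^d$ only through one hidden direction $v$. Their difficulty is governed by an integer $k$, the generative exponent. About $d$ samples identify $v$, but efficient statistical query algorithms need the accuracy of $d^{k/2}$ samples (Damian et al., 2024).

Statistical query bounds are the usual evidence that gradient methods struggle on these problems. They assume adversarial errors, whereas the noise in training is random and might average out. The standard tool for Gaussian noise compares the whole trajectory with one trained on random labels (Abbe & Sandon, 2020; Abbe & Boix-Adserà, 2022). Its error grows with the training time and the size of the gradients, so for fixed $k$ it yields only polynomial lower bounds. Direct analyses of online SGD also give polynomial bounds (Ben Arous et al., 2021; Barzilai & Shamir, 2026). Free energy barriers give stretched-exponential bounds for particular landscapes, such as tensor PCA from a Gibbs start (Ben Arous et al., 2020). Mousavi-Hosseini et al. (2025) pose as an open direction lower bounds for gradient-based learning of index models under non-adversarial noise, in order to understand when exponential computation is unavoidable.

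Recently, Harel et al. (2025) showed that a Langevin iterate at inverse temperature $\beta$ holds $O(\beta)$ nats about the data, at any time and for any architecture. Learning $v$ therefore requires $\beta\gtrsim d$. This condition does not involve $k$, and it says nothing about the running time once it is met.

**Contributions.** We find the temperature at which Langevin training becomes efficient. Let $\beta^\star=d^{\max\{1,(k+2)/6\}}$, and suppose that the sample size satisfies $n\gg\beta^3$.

- We bound the mutual information between the iterate and $v$ by the dissipated free energy times the squared sensitivity of the loss to $v$, divided by $d$.
- We deduce that if $\beta=o(\beta^\star)$, every model fails until time $e^{\sqrt d/64}$. For $k\ge6$ and $\beta$ of order $d$, it fails until time $e^{\Omega(d)}$. To our knowledge these are the first superpolynomial bounds for fixed $k$ and $\beta\gtrsim d$ that hold for arbitrary architectures under Gaussian noise.
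- We construct a model that learns in polynomial time whenever $\beta\ge d^\delta\beta^\star$. The exponent is therefore exact for every $k\ge2$, and the information-theoretic and computational exponents differ exactly when $k\ge5$.

Note that the lower bound is about the current parameter, as in the hidden-state privacy analysis of Chourasia et al. (2021). The trajectory reveals much more, and estimators that average over it can do better (Wei et al., 2026; Das & Schramm, 2026).

## 2 Preliminaries

Let $\mathrm H_j$ be the orthonormal Hermite polynomials. Let $\mathbf H_j(x)$ be the symmetric tensor with $\langle\mathbf H_j(x),v^{\otimes j}\rangle=\mathrm H_j(\langle v,x\rangle)$ for unit $v$. We write $|\cdot|$ for Euclidean and Frobenius norms.

**Definition 2.1 (Single-index model).** The direction $v$ is uniform on $\mathbb S^{d-1}$. An example $z=(x,y)\sim\mathcal D_v$ has $x\sim\mathcal N(0,I_d)$ and $y\sim\mathsf P(\cdot\mid\langle v,x\rangle)$, for a link $\mathsf P$ that does not depend on $d$. Let $\mathcal D_0$ be the product of the two marginals. We assume that
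$$\frac{d\mathcal D_v}{d\mathcal D_0}=1+\sum_{j\ge k}\chi_j(y)\,\mathrm H_j(\langle v,x\rangle),\qquad \lambda_k>0,\qquad \sum_j j^{2k}\lambda_j^2<\infty,$$
where $\lambda_j^2=\mathbb E\chi_j(y)^2$. The integer $k\ge2$ is the *generative exponent* (Damian et al., 2024).

The last condition asks for a smooth likelihood ratio. Section 5 gives an example for each $k$. Throughout, $d$ is large, and $c,C>0$ depend only on $\mathsf P$ unless stated otherwise.

**Definition 2.2 (Langevin training).** A *model* consists of a loss $\ell(\theta,z)\in[0,1]$, continuously differentiable in $\theta\in\mathbb R^p$, and an estimator $\hat v(\theta)$ in the unit ball. Both are $G$-Lipschitz in $\theta$. Let $L_v$ and $L_0$ be the expected losses under $\mathcal D_v$ and $\mathcal D_0$, and let $L_S$ be the average loss on $S\sim\mathcal D_v^{\otimes n}$. Training is the diffusion
$$d\theta_t=-\beta\nabla L_S(\theta_t)\,dt-\theta_t\,dt+\sqrt2\,dB_t,\qquad \theta_0\sim\mu=\mathcal N(0,I_p).\tag{1}$$
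The case $n=\infty$ means $L_S=L_v$.

Another initial variance, with the matching weight decay, only rescales $G$ and time. We use two groups of classical facts.

**Proposition 2.1 (Log-Sobolev inequality on the sphere; Bakry et al., 2014; Aida & Stroock, 1994).** The heat semigroup $e^{t\Delta}$ on $\mathbb S^{d-1}$ contracts relative entropy to the uniform law by the factor $e^{-2(d-2)t}$. For Lipschitz $f$ and $q\ge2$,
$$\operatorname{Var}f\le\frac{\|\nabla f\|_2^2}{d-2},\qquad \|f\|_q\le\|f\|_2+C\sqrt{q/d}\,\|\nabla f\|_q .$$

**Proposition 2.2 (Killed symmetric diffusions; Fukushima et al., 2011).** Run (1) with a bounded Lipschitz $C^1$ loss $L$. Kill it at a rate $V(\theta_t)$ lying between two positive constants, and call the killing time $\zeta$. Put $\pi=e^{-\beta L}\mu$, and define on the Sobolev space $\mathcal H=W^{1,2}(\mu)$
$$\mathcal E(f,\varphi)=\int(\nabla f\cdot\nabla\varphi+Vf\varphi)\,d\pi .$$

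1. For bounded $f$, the function $\mathcal Rf(\theta)=\mathbb E_\theta\int_0^\zeta f(\theta_t)dt$ lies in $\mathcal H$, and $\mathcal E(\mathcal Rf,\varphi)=\int f\varphi\,d\pi$ for all $\varphi\in\mathcal H$.
2. If $\tau_B$ is the hitting time of an open set $B$, then $u(\theta)=\mathbb P_\theta(\tau_B<\zeta)$ lies in $\mathcal H$, and $\mathcal E(u,\varphi)=0$ for all $\varphi\in\mathcal H$ that vanish on $B$.

Finally, we fix a smooth odd nondecreasing function $\operatorname{clip}$ with bounded derivative. It equals the identity on $[-1,1]$ and satisfies $|\operatorname{clip}(x)|\le\min\{|x|,2\}$.

## 3 Information analysis of Langevin training

The argument has three steps. We first attach an alarm to the diffusion, which stops it when it becomes informative about $v$. We then bound the information in the stopped state. Last, we show that this information is too small for the alarm to have rung. Complete proofs are in Appendix A.

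### 3.1 Killed diffusion for Langevin training

Fix $A\ge0$ and $T_*>0$, and put $F=\beta+A$. A *system* $(L,h)$ is a Lipschitz $C^1$ loss $L$ together with a Lipschitz *alarm* $h$, both with values in $[0,1]$. Its diffusion starts from $\mu$ and is killed at rate $V=e^{Ah}/T_*$. Let $\nu$ be the law of $\theta_\zeta$, and define
$$g=\mathcal R(e^{\beta L}),\qquad \sigma=\frac{|\nabla g|^2}{g}\,\pi .$$
The measure $\sigma$ records where free energy is dissipated. Its mass does not grow with $T_*$.

**Lemma 3.1 (Dissipation).** We have $\nu=Vg\pi$, $\;T_*e^{-A}\le g\le T_*e^\beta$, and $\sigma(\mathbb R^p)\le F$.

A change of the loss is paid for only where the process dissipates or stops. Write $\Upsilon(x)=e^x-1-x$.

**Lemma 3.2 (Stability).** For two systems $(L,h)$ and $(L',h')$, put $a=\beta(L-L')$ and $b=A(h'-h)$. Then
$$\mathrm{KL}(\nu\,\|\,\nu')\le\int\Upsilon(a+b)\,d\nu+\int\sinh^2(a/2)\,d\sigma .$$

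As in Chourasia et al. (2021), the proof absorbs the mismatch between two diffusions into a Fisher information term. Reversibility replaces their log-Sobolev assumption on the iterates. The principle that dissipation limits precision is familiar from thermodynamic uncertainty relations (Barato & Seifert, 2015).

The next lemma says that the process is killed before the alarm gets high.

**Lemma 3.3 (Shielding).** Let $h$ be $J$-Lipschitz, $B=\{h>3/4\}$ and $\varepsilon=\mu(h>0)+J^2T_*e^{-A/2}$. Then
$$\sigma(B)\le C(1+F)^2\varepsilon,\qquad \nu(B)\le\mathbb P(\tau_B<\zeta)\le C\big((1+F)\varepsilon\big)^{1/4}.$$

### 3.2 Information leakage in the killed diffusion

We now let the system depend on $v$. Log-Sobolev inequalities are known to bound mutual information by Fisher information (Aras et al., 2019). Combining this idea with Lemma 3.2 gives our main tool.

**Lemma 3.4 (Information).** Let $(L_v,h_v)$ be systems that are Lipschitz in $v$, uniformly in $\theta$. If $v$ is uniform and $X\sim\nu_v$, then
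$$I(v;X)\le\frac1{d-2}\,\mathbb E\left[\frac12\int|\nabla_v(Ah_v-\beta L_v)|^2d\nu_v+\frac{\beta^2}4\int|\nabla_vL_v|^2d\sigma_v\right].$$

It remains to bound the sensitivity of an arbitrary loss to $v$.

**Lemma 3.5 (Sensitivity).** The map $v\mapsto L_v(\theta)-L_0(\theta)$ has a $C^k$ extension to the unit ball. Its derivative tensors $f_0,\dots,f_k$ are bounded by $C$ and are $CG$-Lipschitz in $\theta$. For every $\theta$, every $0\le i\le k$ and every $q\ge\sqrt d$,
$$\big(\mathbb E_v|f_i|^q\big)^{1/q}\le C\,(q/d)^{(k-i)/2}.$$

### 3.3 Lower bound for Langevin training

**Theorem 3.1 (Lower bound for every model).** Let $\sqrt d\le s\le d$ and $G,T\le e^{s/64}$. Let $\mathcal P$ be the probability that, at some time $t\le T$,
$$|\langle\hat v(\theta_t),v\rangle|\ge C\sqrt{s/d}\qquad\text{or}\qquad|L_v(\theta_t)-L_0(\theta_t)|\ge C(s/d)^{k/2}.$$

**(a)** If $\beta\ge s$, then
$$\mathcal P\le C\left(\frac{\beta^3}{d^2}\Big(\frac sd\Big)^{k-2}+\sqrt{\frac{\beta^3}n}+\frac1s\right).$$

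**(b)** If $\beta\ge s$ and $\beta(s/d)^{k/2}\le cs$, then
$$\mathcal P\le C\left(\sqrt{\frac{\beta^3}{d^{(k+1)/2}}}+\sqrt{\frac{\beta^3}n}+\frac1s\right).$$

**(c)** For all $\beta$ and $n$, we have $\mathcal P\le C(\beta+1)/s$.

*Sketch of proof.* The alarm is positive when the overlap or some $f_i$ exceeds the size given by Lemma 3.5 with $q=s$. For fixed $\theta$ this has probability at most $e^{-s}$ over $v$. If the process is killed with a positive alarm with probability $Q$, Fano's inequality gives $I(v;X)\ge Qs-\log2$. The alarm depends on $v$ and so leaks information itself, but we make it flat enough that its share in Lemma 3.4 is at most $Qs/2$. The loss contributes $C\beta^3(s/d)^{k-1}/d$. Solving for $Q$ gives (a). Part (b) compares directly with the loss averaged over $v$, and (c) adapts the bound of Harel et al. (2025) to hitting times.

**Corollary 3.1 (Failure below the critical value).** If $\beta=o(\beta^\star)$, $\;n/\beta^3\to\infty$ and $G,T\le e^{\sqrt d/64}$, then $\sup_{t\le T}|\langle\hat v(\theta_t),v\rangle|\to0$ in probability.

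*Proof.* If $k\ge5$ and $\beta\ge\sqrt d$, use (a) with $s=\sqrt d$. Its first term is then $(\beta/\beta^\star)^3$. In the other cases $\beta=o(d)$, and we use (c) with $s=\sqrt{d(\beta+1)}$. ∎

**Corollary 3.2 (Exponential time).** Let $k\ge6$, $\;d\le\beta=O(d)$ and $n/d^3\to\infty$. For each $\epsilon>0$ there is $c'>0$ such that, for every model with $G\le e^{c'd}$, the overlap stays below $\epsilon$ until time $e^{c'd}$ with probability $1-o(1)$.

*Proof.* Use (b) with $s$ a small constant multiple of $d$. ∎

**Discussion.** The cube in these bounds has a simple reading. The dynamics resolves differences of order $1/\beta$ in the loss. Recording one such measurement costs about one unit of free energy, and only $\beta$ units are available. The total squared precision is thus $\beta\cdot\beta^2$, and a longer run does not increase it. The next section shows that this budget can be spent almost without waste.

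## 4 Recovery analysis for Langevin training

We build a loss whose Langevin dynamics carries out a prescribed sequence of noisy measurements. This follows the spirit of Brownian computers (Bennett, 1982) and of the emulation of algorithms by gradient descent (Abbe & Sandon, 2020; Abbe et al., 2021). The additional requirement here is to meet the energy budget. Complete proofs are in Appendix B.

### 4.1 One measurement

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $K=\log^2d$. For a level $a>0$, define the *gate* $Z_a=\{a<|w|<a+1\}$ and
$$o_a(w)=\operatorname{sgn}(w)\,\psi(|w|-a),\qquad \phi_a(w)=o_a(w)\big(1-\psi(|w|-a)\big).$$
The functions $\phi_a$, $\phi_a'$ and $o_a'$ vanish outside $Z_a$. For a *tilt* $|\vartheta|\le1$, consider the potential
$$U(w)=\frac{w^2}2-K\psi(|w|-a-1)-\vartheta\,\phi_a(w).\tag{2}$$
A particle eventually crosses the gate on one side and is trapped there. The tilt biases the side.

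**Lemma 4.1 (Biased coin).** Let $a=\Theta(\sqrt{\log d})$ and $T'=d^{O(1)}$, and put $\mathcal I=[\frac12e^{3a^2/4},T']$. Let $dw_t=-U'(w_t)dt+\sqrt2\,dB_t$ with $w_0\sim\mathcal N(0,1)$.

1. For all $t$, we have $\mathbb P(w_t\in Z_a)\le e^{2-a^2/2}$.
2. With probability $1-O(e^{-a^2/5})$, we have $|w_t|>a+1$ for all $t\in\mathcal I$.
3. For $t\in\mathcal I$, we have $\mathbb E\operatorname{sgn}w_t=\kappa_a\vartheta\,(1+O(\vartheta^2))+O(e^{-a^2/5})$, where $\kappa_a=d^{-o(1)}$ does not depend on $\vartheta$.

### 4.2 Adaptive measurements

**Theorem 4.1 (Recovery above the critical value).** Fix $\delta>0$, and let $\beta\ge d^\delta\beta^\star$ and $n/\beta^3\to\infty$. There are an explicit model and a time $T_*$, with $p,G,T_*\le d^{C(k,\delta)}$, such that
$$|\langle\hat v(\theta_\zeta),v\rangle|\to1\quad\text{in probability},$$
where $\zeta$ is an independent exponential time of mean $T_*$. For $n=\infty$ the same holds at the deterministic time $T_*$.

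*Sketch of proof.* Each parameter is a coin whose tilt is the expectation of a query. Two coins are rarely in their gates together, so each can use a large amplitude while the loss stays bounded. The coins form a constant number of rounds with increasing levels $a$, and each round freezes before the next reaches its gates. The queries perform power iteration on partial traces of the Hermite tensor, in the manner of Hopkins et al. (2016) and Damian et al. (2024). Each round multiplies the overlap by a power of $d$.

## 5 Application to neural networks

Our assumptions can be met for every $k$. Take a nonzero smooth bump $\varphi\ge0$ of compact support, and let $\mathsf f(r)=\epsilon\,\varphi^{(k)}(r)e^{r^2/2}$, with $\epsilon>0$ small enough that $|\mathsf f|\le1$. Draw $y\in\{\pm1\}$ with conditional mean $\mathsf f(\langle v,x\rangle)$. Integration by parts shows that the first nonzero Hermite coefficient of $\mathsf f$ has order $k$. The likelihood ratio is $1+y\,\mathsf f(\langle v,x\rangle)$. Its coefficients decay faster than any power, because $\mathsf f$ is smooth and compactly supported.

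Now take a feedforward network of polynomial width and depth $o(\sqrt d/\log d)$, with a smooth Lipschitz activation. Clip its inputs and weights smoothly at any polynomial magnitude. Apply a fixed smooth Lipschitz loss with values in $[0,1]$ to its output and the label. The chain rule gives $\log G=o(\sqrt d)$.

Under $\mathcal D_0$ the output is independent of the label, so $L_0(\theta)$ is at least the risk of the best constant predictor. Suppose that $k\ge5$, $\;d\le\beta=o(d^{(k+2)/6})$ and $n\gg\beta^3$. By Theorem 3.1(a), with high probability the network does not improve on that predictor by more than $Cd^{-k/4}$ at any time up to $e^{\sqrt d/64}$.

## 6 Conclusion

With plentiful data, the exponent of the smallest inverse temperature at which some model learns a single-index model in polynomial time is $\max\{1,(k+2)/6\}$. Below it, the time required is at least stretched exponential.

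The result is for bounded losses and continuous time, and the model that attains the threshold is purpose-built. We do not treat sample sizes $n\lesssim\beta^3$, which include the statistically optimal regime $n\asymp d$. We also do not treat the infinite-width mean-field limit, in which the total inverse temperature diverges with the width.

## A (Proofs) Information analysis of Langevin training

The bounded elements of $\mathcal H$ form an algebra that is closed under composition with functions smooth on the closure of their range. All test functions below are of this kind.

**Proof of Lemma 3.1.** By Proposition 2.2, $\mathcal R$ is symmetric on $L^2(\pi)$. Since $\mu=e^{\beta L}\pi$,
$$\int\varphi\,d\nu=\int\mathcal R(V\varphi)\,d\mu=\int\varphi Vg\,d\pi .$$
The equation for $g$ therefore reads
$$\int\nabla g\cdot\nabla\varphi\,d\pi+\int\varphi\,d\nu=\int\varphi\,d\mu .\tag{3}$$
The bounds on $g$ follow from $1\le e^{\beta L}\le e^\beta$ and $T_*e^{-A}\le\mathbb E_\theta\zeta\le T_*$. Thus $\Lambda=\log(ge^A/T_*)$ takes values in $[0,F]$. Taking $\varphi=\Lambda$ in (3) gives $\sigma(\mathbb R^p)\le F$. ∎

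**Proof of Lemma 3.2.** Let $r=g'/g$, so that $\pi'=e^a\pi$ and $\nu'=re^{a+b}\nu$. Apply (3) to the first system with $\varphi=\log r$, and to the second with $\varphi=1/r$. Note that
$$\nabla g'\cdot\nabla(1/r)=-\nabla g\cdot\nabla\log r-g|\nabla\log r|^2 .$$
Adding the two equations gives
$$\int\Big[(1-e^a)\nabla g\cdot\nabla\log r-e^ag|\nabla\log r|^2\Big]d\pi+\int(\log r+e^{a+b})\,d\nu=\int\Big(\log r+\frac1r\Big)d\mu\ge1 .$$
By completing the square, the bracket is at most
$$\frac{(1-e^a)^2}{4e^a}\frac{|\nabla g|^2}g=\sinh^2(a/2)\,\frac{|\nabla g|^2}g .$$
Hence $-\int\log r\,d\nu\le\int(e^{a+b}-1)\,d\nu+\int\sinh^2(a/2)\,d\sigma$. Substitute this into $\mathrm{KL}(\nu\|\nu')=-\int(\log r+a+b)\,d\nu$. ∎

**Proof of Lemma 3.3.** Let $\eta=\min\{1,(4h-2)_+\}$, which equals $1$ on $B$. Its gradient is at most $4J$, and vanishes almost everywhere outside $\{h>1/2\}$. On that set $g\pi\le T_*e^{-A/2}\nu$. Therefore
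$$\int g|\nabla\eta|^2d\pi\le16\varepsilon .$$
Taking $\varphi=\eta^2\Lambda$ in (3) gives
$$\int\eta^2d\sigma\le F\varepsilon+2F\int\eta|\nabla\eta||\nabla g|\,d\pi\le F\varepsilon+\frac12\int\eta^2d\sigma+32F^2\varepsilon ,$$
which bounds $\sigma(B)$.

Let $u$ be as in Proposition 2.2 and put $\bar\eta=1-\eta$. Take $\varphi=\bar\eta^2u^2$ in (3), and subtract the identity $\mathcal E(u,2\bar\eta^2ug)=0$. The terms in $\nabla u\cdot\nabla g$ cancel, and the net term in $V$ is nonpositive. So
$$\int\bar\eta^2u^2d\mu\le\int\Big(2\bar\eta u^2\nabla\bar\eta\cdot\nabla g-2\bar\eta^2g|\nabla u|^2-4\bar\eta ug\,\nabla u\cdot\nabla\bar\eta\Big)d\pi .$$
The first term integrates to at most $8\sqrt{F\varepsilon}$ by Cauchy–Schwarz. The other two sum pointwise to at most $2g|\nabla\eta|^2$. Since $\mu(\bar\eta<1)\le\varepsilon$,
$$\mathbb P(\tau_B<\zeta)^2\le\int u^2d\mu\le8\sqrt{F\varepsilon}+33\varepsilon .$$
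Finally, $\theta_\zeta\in B$ implies $\tau_B<\zeta$, because $B$ is open and paths are continuous. ∎

**Proof of Lemma 3.4.** By Lemma 3.1, $\nu_v\le e^F\mu$, so $I(v;X)$ is finite. Let $v_t$ be a spherical Brownian motion with generator $\Delta$, started at $v$ and independent of $X$ given $v$. Proposition 2.1, applied to the law of $v$ given $X$, yields $I(v_t;X)\le e^{-2(d-2)t}I(v;X)$. By the chain rule,
$$\big(1-e^{-2(d-2)t}\big)I(v;X)\le I(v;X\mid v_t)\le\mathbb E\,\mathrm{KL}(\nu_v\|\nu_{v_t}).$$

Apply Lemma 3.2, divide by $2t$, and let $t\to0$. If a Lipschitz function $f$ is differentiable at $v$, then $\mathbb E[(f(v_t)-f(v))^2\mid v]/2t\to|\nabla f(v)|^2$, while higher moments are $o(t)$. On bounded sets, $\Upsilon(x)=x^2/2+O(|x|^3)$ and $\sinh^2(x/2)=x^2/4+O(x^4)$.

The measures $\nu_v$ and $\sigma_v$ are absolutely continuous with respect to $\mu$. By the theorems of Rademacher and Fubini, points of non-differentiability therefore carry no mass. The uniform Lipschitz bound and $\mathbb E[|v_t-v|^2\mid v]\le2dt$ justify dominated convergence. ∎

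**Proof of Lemma 3.5.** Expanding the likelihood ratio gives
$$L_v(\theta)-L_0(\theta)=\sum_{j\ge k}\langle\mathbf A_j,v^{\otimes j}\rangle,\qquad\mathbf A_j=\mathbb E_{\mathcal D_0}\big[\ell(\theta,z)\chi_j(y)\mathbf H_j(x)\big].$$
Bessel's inequality gives $\sum_{j:\lambda_j>0}|\mathbf A_j|^2/\lambda_j^2\le\mathbb E_{\mathcal D_0}\ell^2\le1$. By Cauchy–Schwarz, $\sum_jj^k|\mathbf A_j|\le C$. The series is thus $C^k$ on the unit ball, and
$$|f_i|\le\sum_jj^i\,\big|\mathbf A_j[v^{\otimes(j-i)}]\big|\le C .$$
The same argument applied to $\ell(\theta,\cdot)-\ell(\theta',\cdot)$ gives the Lipschitz bound.

Let $v'$ be an independent copy of $v$. For $l\ge k-i$,
$$\mathbb E\big|\mathbf A_j[v^{\otimes l}]\big|^2\le|\mathbf A_j|^2\,\big|\mathbb Ev^{\otimes2l}\big|=|\mathbf A_j|^2\big(\mathbb E\langle v,v'\rangle^{2l}\big)^{1/2}\le C|\mathbf A_j|^2d^{-(k-i)/2}.$$
Hence $\|f_i\|_2\le Cd^{-(k-i)/4}$, which is at most $C(q/d)^{(k-i)/2}$ when $q\ge\sqrt d$. The gradient of $|f_i|$ is at most $|f_{i+1}|$, so Proposition 2.1 gives
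$$\|f_i\|_q\le C(q/d)^{(k-i)/2}+C\sqrt{q/d}\,\|f_{i+1}\|_q .$$
Conclude by downward induction from $i=k$. ∎

**Proof of Theorem 3.1.** We may assume $\beta\le d^k$, since otherwise all three bounds exceed $1$. Put $\rho=\sqrt{s/d}$, $\;A=s/4$ and $T_*=e^{s/32}$.

*The alarm.* For a large constant $C_0$, define
$$N_v(\theta)=\frac1{C_0}\max\left\{\frac{|\langle\hat v(\theta),v\rangle|}\rho,\ \max_{0\le i<k}\frac{|f_i|}{\rho^{k-i}}\right\},\qquad h_v=\min\{1,(N_v-1)_+\}.$$
Each ratio in the maximum has $L^s$ norm at most $C$ in $v$, by Proposition 2.1 and Lemma 3.5. Markov's inequality then gives
$$\mathbb P_v\big(h_v(\theta)>0\big)\le e^{-s}\quad\text{for every }\theta.\tag{4}$$
On $\{N_v<2\}$ we have $|f_{i+1}|\le2C_0\rho^{k-i-1}$ for all $i<k$. Therefore, almost everywhere,
$$|\nabla_vh_v|\le\frac2\rho\,\mathbf 1\{h_v>0\},\qquad |\nabla_vL_v|\le2C_0\rho^{k-1}+C\,\mathbf 1_B,\tag{5}$$
where $B=\{h_v>3/4\}$.

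In $\theta$, the alarm is $CGd^{k/4}$-Lipschitz. The quantity $\varepsilon$ in Lemma 3.3 thus has mean at most $Cd^{k/2}e^{-s/16}$. Since $s\ge\sqrt d$, polynomial factors are negligible. For both the population and the empirical loss, we get
$$\mathbb P(\tau_B<\zeta)+\beta^2\,\mathbb E\big[\nu(B)+\sigma(B)\big]\le e^{-cs}.\tag{6}$$

*Reduction to the killed state.* Let $Q$ and $Q_S$ be the probabilities that $h_v(\theta_\zeta)>0$ in the systems $(L_v,h_v)$ and $(L_S,h_v)$, averaged over $v$ and $S$. With the constant $2C_0$, the event in the theorem implies $\tau_B\le T$. Where $h_v=0$, the killing rate is $1/T_*$. Hence
$$\mathcal P\le\mathbb P(\tau_B<\zeta)+\mathbb P(\zeta\le T)\le e^{-cs}+T/T_*+Q_S .$$

Compare the two systems by Lemma 3.2, with $a=\beta(L_v-L_S)$ and $b=0$. Given $v$, the measures $\nu_v$ and $\sigma_v$ do not depend on $S$. For each $\theta$ we have $\mathbb E_Sa=0$, and Hoeffding's lemma gives $\mathbb E_Se^{\pm a}\le e^{\beta^2/8n}$. So if $F\le2\beta$ and $n\ge\beta^3\ge1$,
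$$\mathbb E\,\mathrm{KL}(\nu_v\|\nu_{v,S})\le C\beta^3/n.\tag{7}$$
By Pinsker's inequality, $Q_S\le Q+C\sqrt{\beta^3/n}$ in cases (a) and (b). This bound is trivial when $n<\beta^3$.

*Part (a).* By (4), the event $\{h_v(X)>0\}$ has probability at most $e^{-s}$ under the product of the marginals of $v$ and $X$. Data processing gives $I(v;X)\ge Qs-\log2$. On the other hand, Lemmas 3.1 and 3.4, with (5) and (6), give
$$I(v;X)\le\frac1{d-2}\left(\frac{4A^2}{\rho^2}Q+C\beta^3\rho^{2k-2}+Ce^{-cs}\right)\le\frac{Qs}2+\frac{C\beta^3\rho^{2k-2}}d+1 .$$
It follows that $Q\le C\beta^3d^{-2}(s/d)^{k-2}+C/s$.

*Part (b).* We may assume $\beta^3\le d^{(k+1)/2}$, which implies $\beta\le d^{k/4}$. Define
$$\bar L=\mathbb E_vL_v,\qquad\xi=L_v-\bar L,\qquad\Delta=3C_0\rho^k,\qquad\tilde\xi=\Delta\operatorname{clip}(\xi/\Delta).$$
The loss $\tilde L_v=\bar L+\tilde\xi$ lies between $\bar L$ and $L_v$. It equals $L_v$ on $\{h_v<1\}$, because there $|\xi|\le|f_0|+\mathbb E|f_0|\le\Delta$. The systems $(L_v,h_v)$ and $(\tilde L_v,h_v)$ therefore have the same law up to $\tau_B$. By (6),
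$$Q\le\mathbb E\,\tilde\nu_v(h_v>0)+e^{-cs}.$$

We apply Lemma 3.2 with first system $(\bar L,0)$ and second system $(\tilde L_v,h_v)$. The measures $\bar\nu$ and $\bar\sigma$ of the first system do not depend on $v$. It is thus enough to bound the mean of the integrands at a fixed $\theta$. Both integrands are at most
$$(\beta\tilde\xi)^2e^{\beta|\tilde\xi|}+e^{2\beta\Delta+A}\,\mathbf 1\{h_v>0\}.$$
If the constant $c$ in (b) is small, then $2\beta\Delta\le s/4$. By (4), the second term then has mean at most $e^{-s/2}$.

For the first term, Proposition 2.1 and Lemma 3.5 give $\mathbb E\xi^2\le Cd^{-(k+1)/2}$ and
$$\mathbb P\big(|\xi|>C_1(q/d)^{k/2}\big)\le e^{-q}\qquad(q\ge\sqrt d).$$
On $\{|\xi|\le C_1d^{-k/4}\}$ the exponential is bounded, so this event contributes at most $C\beta^2d^{-(k+1)/2}$. For $q=2^l\sqrt d$ with $l\ge0$, consider the event $C_1(q/d)^{k/2}<|\xi|\le C_1(2q/d)^{k/2}$. On it,
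$$\beta|\tilde\xi|\le C\beta\big(\min\{q,s\}/d\big)^{k/2}\le q/4,$$
by the hypothesis of (b) and $k\ge2$. Since $x^2e^{|x|}\le e^{2|x|}$, this event contributes at most $e^{-q/2}$.

Summing, and using Lemma 3.1, we obtain $\mathbb E\,\mathrm{KL}(\bar\nu\|\tilde\nu_v)\le C\beta^3d^{-(k+1)/2}$. By (4), $\mathbb E\,\bar\nu(h_v>0)\le e^{-s}$. Pinsker's inequality completes this part.

*Part (c).* In the empirical system, Lemma 3.1 gives $\nu_{v,S}\le e^{\beta+Ah_v}\mu$. With $X\sim\nu_{v,S}$,
$$Q_Ss-\log2\le I(v;X)\le\mathbb E\,\mathrm{KL}(\nu_{v,S}\|\mu)\le\beta+Q_Ss/4 .$$
Hence $Q_S\le C(\beta+1)/s$. ∎

## B (Proofs) Recovery analysis for Langevin training

### B.1 (Proofs) One measurement

**Proof of Lemma 4.1.** The generator is $\mathcal Lf=e^U(e^{-U}f')'$.

*Item 1.* Since $U\le w^2/2+1$, the initial density is at most $e^{1-U}/\sqrt{2\pi}$. This function is invariant, so the bound holds at all times. On $Z_a$ we have $U\ge w^2/2-1$, and the Gaussian tail bound gives the claim.

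*Item 2.* Let $\tau$ be the first time that $|w_t|\ge a+2$. The function
$$f(w)=\int_0^w\!\!\int_0^ye^{U(y)-U(x)}\,dx\,dy$$
is nonnegative and satisfies $\mathcal Lf=1$. As $\psi$ is nondecreasing, $U(y)-U(x)\le y^2/2+2$ in this integral. So $\mathbb E\tau\le(a+2)^2e^{(a+2)^2/2+2}$. By Markov's inequality, $\tau\le\frac12e^{3a^2/4}$ except with probability $e^{-a^2/5}$.

Suppose that $w_\tau\ge a+2$; the other side is identical. On $[a+1,\infty)$ define
$$\tilde f(w)=\int_w^\infty e^{U(y)}\big(1-\psi(y-a-2)\big)\,dy .$$
Both $\mathcal L\tilde f=e^U\psi'(w-a-2)$ and $\tilde f(w_\tau)$ are at most $Ce^{(a+3)^2/2-K}$. Also $\tilde f(a+1)\ge c/K$, since $U\ge-C$ on $[a+1,a+1+1/K]$. By Dynkin's formula, the particle returns to $a+1$ within time $T'$ with probability at most
$$CK(1+T')\,e^{(a+3)^2/2-K}=d^{-\omega(1)} .$$

*Item 3.* By the proof of item 2, it suffices to compute $\mathbb E\operatorname{sgn}w_\tau$. Let $\mathsf S(w)=\int_0^we^U$ be the scale function, and put $a'=a+2$. From a starting point $w\in[-a,a]$, the mean sign is
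$$\frac{2\mathsf S(w)-\mathsf S(a')-\mathsf S(-a')}{\mathsf S(a')-\mathsf S(-a')}.$$
The function $\mathsf S$ is odd on $[-a,a]$, so the term $\mathsf S(w_0)$ averages to zero there. Let $U_0$ be the potential with $\vartheta=0$. Up to an error $O(e^{-a^2/2})$, the mean sign is
$$\frac{\int_0^{a'}e^{U_0}\sinh(\vartheta\phi_a)}{\int_0^{a'}e^{U_0}\cosh(\vartheta\phi_a)}=\kappa_a\vartheta\,(1+O(\vartheta^2)),\qquad\kappa_a=\frac{\int_0^{a'}e^{U_0}\phi_a}{\int_0^{a'}e^{U_0}} .$$
The numerator of $\kappa_a$ is at least $ce^{a^2/2}$, and its denominator is at most $(a+2)e^{(a+2)^2/2}$. Thus $1\ge\kappa_a\ge e^{-O(a)}=d^{-o(1)}$. ∎

### B.2 (Proofs) Adaptive measurements

**Proof of Theorem 4.1.** Write $\beta^\star=d^\gamma$. Constants may now depend on $\delta$. Steps 1 to 4 treat $n=\infty$.

*Step 1: queries.* Let $D=(\log d)^k$. For a tensor $\mathbf A$ of order $k$, define
$$\mathsf q_{\mathbf A}(z)=\tfrac12\operatorname{sgn}(\chi_k(y))\,\mathbf 1\{|x|\le d\}\operatorname{clip}\big(\langle\mathbf A,\mathbf H_k(x)\rangle/D\big)\in[-1,1].$$
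Suppose $|\mathbf A|\le1$. Then $\langle\mathbf A,\mathbf H_k(x)\rangle$ is a polynomial of degree $k$ with $L^2$ norm at most $1$. By Gaussian hypercontractivity, it exceeds $D$ in absolute value with probability $d^{-\omega(1)}$. Removing the truncations and using orthogonality gives
$$\mathbb E_{\mathcal D_v}\mathsf q_{\mathbf A}=\frac{\mathbb E|\chi_k|}{2D}\langle\mathbf A,v^{\otimes k}\rangle+O(d^{-\omega(1)}).\tag{8}$$

*Step 2: the model.* Fix an irrational $\delta'\in(0,\delta/8]$. We define orders $j_r$ and target exponents $\alpha_r$ for the rounds $r\ge1$, with $\alpha_0=1/2$.

- For even $k$, let $j_r=2$ and $\alpha_r=\alpha_{r-1}-\delta'$.
- For odd $k$, let $j_1=1$ and $\alpha_1=1/4$. For $r\ge2$, let $j_r=3$ and $\alpha_r=\alpha_{r-1}-\delta'$.

Let $R=O(1)$ be the first index with $\alpha_R<0$. Then $0<\alpha_r<1/2$ for $1\le r<R$, and $\alpha_R\ge-\delta/8$. Set
$$\epsilon_r=\frac{3\gamma}2-1+\frac\delta4-\frac{k-j_r}4+\alpha_r-(j_r-1)\alpha_{r-1}.$$
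Since $3\gamma/2\ge(k+2)/4$,
$$\epsilon_r\ge\frac\delta4+\frac{j_r-2}4+\alpha_r-(j_r-1)\alpha_{r-1}\ge0$$
in each of the three cases $j_r=1,2,3$.

Let $m=\lceil d^{\gamma-1+\delta/2}\rceil$. The parameters are $w_{r,i,l}$ for $r\le R$, $i\le d$ and $l\le m$, so $p=Rdm$. Round $r$ has level $a_r=3^{r-1}\sqrt{C_2\log d}$, with $C_2$ a large constant. Define $u_0=e_1$ and
$$(u_r)_i=\frac1{\sqrt{md}\,\log d}\sum_{l\le m}o_{a_r}(w_{r,i,l}),\qquad \mathbf A_{r,i}=e_i\otimes u_{r-1}^{\otimes(j_r-1)}\otimes\big(I_d/\sqrt d\big)^{\otimes(k-j_r)/2}.$$
The estimator is $\hat v=u_R/\max\{1,|u_R|\}$, and the loss is given by
$$\beta\,\ell(\theta,z)=\frac\beta2-K\sum_{r,i,l}\psi(|w_{r,i,l}|-a_r-1)-d^\gamma\operatorname{clip}\Big(\sum_{r,i,l}d^{-\epsilon_r}\phi_{a_r}(w_{r,i,l})\,\mathsf q_{\mathbf A_{r,i}}(z)\Big).$$
We have $Kp+2d^\gamma=O(d^{\gamma+\delta/2}\log^2d)\le\beta/2$, so $\ell\in[0,1]$. Because of the cutoff $|x|\le d$, the Lipschitz constants of $\beta\ell$ and $\hat v$ are polynomial in $d$, with exponents that do not depend on $C_2$.

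*Step 3: an idealised process.* Put $T_0=0$, $\;T_r=e^{3a_r^2/4}$ and $T'=d^2T_R$. In the idealised process, the coordinates of round $r$ are independent stationary Ornstein–Uhlenbeck processes until time $T_{r-1}$. From then on they move independently in the potential (2), with level $a_r$ and tilt
$$\vartheta_{r,i}=d^{\gamma-\epsilon_r}\,\mathbb E_{\mathcal D_v}\mathsf q_{\mathbf A_{r,i}},$$
truncated to $[-1,1]$. In this step, each $u_r$ with $r\ge1$ is computed from the signs of round $r$ at time $T_r$.

With probability $1-o(1)$, we have $\|v\|_\infty\le\log d/\sqrt d$ and $|v_1|\ge1/(\sqrt d\log d)$. Fix such a $v$. We show by induction that, with probability $1-o(1)$,
$$|\langle u_r,v\rangle|=d^{-\alpha_r+o(1)},\qquad\text{and}\quad|u_r|\le1\ \text{ if }r<R.$$

This holds for $r=0$. Assume it for $r-1$, and condition on the earlier rounds. By (8) and the choice of $\epsilon_r$,
$$\vartheta_{r,i}=\varkappa v_i+O(d^{-\omega(1)}),\qquad|\varkappa|=d^{-\alpha_r+o(1)}\sqrt{d/m},$$
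where $\varkappa$ does not depend on $i$. In particular $|\vartheta_{r,i}|\le d^{-\delta/8+o(1)}$, so no truncation occurs. For large $C_2$, item 3 of Lemma 4.1 gives
$$|\mathbb Eu_r-\varkappa'v|=o(|\varkappa'|),\qquad|\varkappa'|=d^{-\alpha_r+o(1)} .$$
The coordinates of $u_r$ are independent, each with variance at most $1/(d\log^2d)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$|u_r-\mathbb Eu_r|\le\tfrac12,\qquad|\langle u_r-\mathbb Eu_r,v\rangle|\le d^{-1/2}.$$
Since $\alpha_r<1/2$, and $\alpha_r>0$ for $r<R$, this completes the induction. In the last round $|\varkappa'|\to\infty$, so $|\langle\hat v,v\rangle|\to1$.

*Step 4: comparison with the true process.* Let $\tau$ be the first time that one of the following occurs:

- a tilt has to be truncated;
- a coordinate of round $r$ has $|w|\le a_r+1$ at a time $t\ge T_r$;
- a coordinate of round $r\ge2$ has $|w|\ge a_r$ at a time $t\le T_{r-1}$.

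In the idealised process, $\tau>T'$ with probability $1-o(1)$. The first event is handled by Step 3, and the second by item 2 of Lemma 4.1 and a union bound. For the third, the Ornstein–Uhlenbeck generator applied to $e^{w^2/4}$ is at most $1$. Each coordinate thus fails with probability at most $(2+T_{r-1})e^{-a_r^2/4}=o(1/p)$.

Consider a time $t<\tau$ in $[T_{r-1},T_r)$. Only coordinates of round $r$ can be in a gate. Suppose that at most one is. Then the outer clip in $\ell$ acts as the identity. The readouts $o_a$ of earlier rounds are locally constant and equal to the recorded signs. All terms of later rounds vanish together with their gradients. So the true and idealised drifts agree. They also agree at all times in $[T_R,\tau)$.

Otherwise the drifts differ by at most $d^{C_3}$, where $C_3$ does not depend on $C_2$. By conditional independence and item 1 of Lemma 4.1, two coordinates of round $r$ are in a gate at a given time with probability at most $p^2e^{4-a_r^2}$. Girsanov's theorem bounds the relative entropy of the idealised law with respect to the true law, both stopped at $\tau\wedge T'$, by
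$$\frac14\,d^{2C_3}p^2\sum_{r\le R}T_r\,e^{4-a_r^2}=\frac14\,d^{2C_3}p^2\sum_{r\le R}e^{4-a_r^2/4}.$$
This is $o(1)$ for large $C_2$. By Pinsker's inequality, with probability $1-o(1)$ the true process has $|\langle\hat v(\theta_t),v\rangle|=1-o(1)$ for all $t\in[T_R,T']$.

*Step 5: finite samples.* Let $T_*=dT_R$. An exponential time of mean $T_*$ lies in $[T_R,T']$ with probability $1-o(1)$. Apply (7) with $A=0$ and no alarm. It shows that the laws of $\theta_\zeta$ under $L_v$ and under $L_S$ are at expected total variation distance $O(\sqrt{\beta^3/n})=o(1)$. ∎
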